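\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sens}{\operatorname{Sens}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\LOO}{\operatorname{LOO}}

\title{Distribution-free sensitivity of class labels in regularized logistic regression\\
and its application to leave-one-out CV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small modification of the training set moves the scores of a regularized classifier only slightly. This does not imply that its class labels are stable, because the scores may lie close to zero. We prove that the labels of $L_2$-regularized logistic regression are stable for every distribution with bounded inputs, in every dimension and for every bounded kernel, without a margin condition. Suppose that near-ties are broken by a random threshold of size $n^{-A}$, where $A$ is any constant. If the regularization parameter satisfies $\lambda\ge n^{-1/2+\alpha}$, replacing $m$ of the $n$ instances changes a label with probability $O(\sqrt{m/n})$, and this order is optimal. For one replacement the probability still tends to zero when $\lambda$ is of order $1/n$, where uniform stability gives no vanishing bound even for the scores. It follows that leave-one-out cross-validation estimates the misclassification error consistently, uniformly over all distributions. For a classifier with an intercept and $\lambda\gg n^{-1/2}\log^3n$, we remove the random threshold and show that the exact leave-one-out algorithm of Okumura, Suzuki and Takeuchi needs only $\tilde O(\sqrt n/\lambda)$ re-optimizations in expectation. The proofs show that, on a random subcube of training sets, a score is exponentially close to a polynomial of low degree.

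\vspace{.1in}
\noindent Sensitivity Analysis, Hypothesis Stability, Logistic Regression, Leave-one-out Cross-validation, Polynomial Threshold Functions
\end{abstract}

\section{Introduction}
\label{sec:intro}
When a few training instances are modified, the user of a classifier mainly wants to know whether its predictions change. Okumura, Suzuki and Takeuchi \cite{OST} gave a quick test for this purpose. They enclose the updated score in an interval of width $O(m/(\lambda n))$, where $m$ is the number of modified instances, $n$ is the sample size and $\lambda$ is the regularization parameter. If the interval avoids zero, the label is known without re-optimization. In their experiments this happened for almost all test instances, and the test made leave-one-out cross-validation (LOOCV) much faster.

It is natural to ask whether this stability of labels comes from benign data or from the learning algorithm. The question matters beyond computation. Stability of labels, also called \emph{hypothesis stability}, is the classical condition under which the LOOCV error is close to the true misclassification error \cite{RW,DW,KR}. Short score intervals do not settle it, since nothing in their derivation prevents all the test scores from lying within $1/(\lambda n)$ of zero.

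In this paper we show that, for logistic regression, the algorithm itself is responsible. We prove three results, all independent of the dimension and of the distribution.
\begin{itemize}
\item If $\lambda\ge n^{-1/2+\alpha}$, replacing $m$ instances changes a label with probability $O(\sqrt{m/n})$. Thus kernel logistic regression is as stable as a majority vote, and this cannot be improved (Theorem~\ref{theo:main}).
\item Labels remain stable down to $\lambda\asymp1/n$, which corresponds to a fixed cost parameter in the usual software parametrization (Theorem~\ref{theo:weak}). Here a single instance can move a score by a constant.
\item If the classifier has an intercept, its scores cannot concentrate near zero. Every distribution then satisfies a margin condition, which bounds the failure probability of the test in \cite{OST} (Theorem~\ref{theo:margin}).
\end{itemize}
The first two results use a random threshold in $[-\varepsilon,\varepsilon]$ to break near-ties. They depend on $\varepsilon$ only through $\log(1/\varepsilon)$, so $\varepsilon$ can be far below machine precision. The third concerns the unmodified classifier.

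Distribution-free bounds on label sensitivity go back to Rogers and Wagner \cite{RW} for local rules and to Devroye and Wagner \cite{DW} for a class of potential function rules. These rules vote among the training instances and solve no optimization problem. Kearns and Ron \cite{KR} treated error minimization in classes of bounded VC dimension. For regularized risk minimization, uniform stability \cite{BE} controls Lipschitz losses, and so does the analysis of logistic regression in \cite{APK}. With our random threshold it gives the bound $m/(\lambda n\varepsilon)$, which is trivial for $\varepsilon\le1/(\lambda n)$. Soloff, Barber and Willett \cite{SBW} deal with the discontinuity of labels by returning a set of labels. The recent high-dimensional theory of Zou, Rahnama Rad and Maleki \cite{ZRM} covers weak regularization, but for twice differentiable test losses and under distributional conditions. Other recent work derives LOOCV guarantees from assumed stability \cite{FKRTT}, or studies the limits of cross-validation through the majority rule \cite{NUW}. We know of no earlier bound for the labels of kernel logistic regression that tends to zero for all distributions with a threshold perturbation smaller than $1/(\lambda n)$.

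Our technique draws on two sources. One is the expansion of an estimator in the instance weights, as in the higher-order infinitesimal jackknife \cite{GJB}. The other is the recent proof \cite{OpenAI} of the asymptotic Gotsman--Linial conjecture \cite{GL} on the sensitivity of polynomial threshold functions, which improved on Kane \cite{Kane}. Our technical contribution is to connect the two by polynomial approximations that are exponentially accurate, free of the dimension, and valid when many instances vary at once.

In \S\ref{sec:setup} we fix the setting and explain the idea. The main results and their application to LOOCV are in \S\ref{sec:main}. In \S\ref{sec:intercept} we treat classifiers with an intercept, and \S\ref{sec:conc} lists what remains open. Appendix~\ref{app:proof} contains the proofs.

\section{Preliminaries and basic idea}
\label{sec:setup}

\subsection{Problem setup}
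Let $P$ be any distribution of $(X,Y)$, where $X$ lies in the unit ball of a separable real Hilbert space and $Y\in\{-1,+1\}$. This includes $\mathbb R^d$ for every $d$, and feature maps of kernels bounded by one. We write $x^\top\beta$ for the inner product. For a sample $S=\{(x_i,y_i)\}_{i\in[n]}$ of $n\ge3$ independent instances, let
\begin{align}
\label{eq:prob}
\beta(S):=\arg\min_\beta\ \frac1n\sum_{i\in[n]}\ell(y_ix_i^\top\beta)+\frac\lambda2\|\beta\|^2,
\qquad \ell(s):=\log(1+e^{-s}).
\end{align}
Fix $\varepsilon\in(0,1]$. We draw a threshold $\tau$ uniformly from $[-\varepsilon,\varepsilon]$, once and independently of the data, and predict
\[
\hat y_S(x):=\sgn(x^\top\beta(S)-\tau),\qquad \sgn(0):=+1 .
\]
Throughout, $\Lambda:=\lambda n$ and $L:=\log(n/\varepsilon)$. Constants $C,c>0$ are absolute unless a dependence is indicated.

\subsection{Sensitivity of class labels}
Let $S^{(m)}$ be obtained by replacing the first $m$ instances of $S$ with fresh ones, where $1\le m\le n$. We study
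\[
\Sens_m(n,\lambda,\varepsilon):=\sup_P\ \sup_{\|x\|\le1}\ \PP\big(\hat y_S(x)\ne\hat y_{S^{(m)}}(x)\big).
\]
The test input is arbitrary and need not come from $P$.

\subsection{Leave-one-out cross-validation}
Let $S_{-i}$ be $S$ without its $i$th instance. The LOOCV error and the true error are
\[
\LOO(S):=\frac1n\sum_{i\in[n]}\one\{\hat y_{S_{-i}}(x_i)\ne y_i\},
\qquad
\err(S):=\PP\big(\hat y_S(X)\ne Y\mid S,\tau\big).
\]

\subsection{Basic idea}
Fix all but $k$ of the instances, and offer two candidates for each of the remaining $k$ positions. The score of $x$ becomes a function on the cube $\{-1,+1\}^k$. If it is within $\varepsilon/n$ of a polynomial of degree $D$, then its sign changes along only an $O(D/\sqrt k)$ fraction of the edges, however small the score is. We therefore want a large $k$ and a small $D$.

The effects of the $k$ choices partly cancel, so the coefficient vector moves by about $\sqrt k/\Lambda$. While this is small, the solution extends holomorphically to complex instance weights, and its Taylor series gives the polynomial. When $\Lambda$ is bounded, even one instance has a nonlinear effect. We then keep the effect of each single deletion exactly, and show that the interactions between different deletions are weak.

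\section{Distribution-free sensitivity analysis}
\label{sec:main}
The first theorem determines the order of the worst-case sensitivity in the classical range of the regularization parameter.

\begin{theo}
\label{theo:main}
\begin{enumerate}
\item[(a)] For all $n,m,\lambda,\varepsilon$,
\[
\Sens_m(n,\lambda,\varepsilon)\le CL\sqrt m\left(\frac1{\sqrt n}+\frac{\sqrt{\log n}}{\lambda n}\right).
\]
\item[(b)] If $\lambda\ge n^{-1/2+\alpha}$ and $\varepsilon\ge n^{-A}$ with $\alpha,A>0$, then $\Sens_m(n,\lambda,\varepsilon)\le C_{\alpha,A}\sqrt{m/n}$.
\item[(c)] If $\lambda\le1$ and $\varepsilon\le1/(3n)$, then $\Sens_m(n,\lambda,\varepsilon)\ge c\sqrt{m/n}$.
\end{enumerate}
\end{theo}

The intervals of \cite{OST} are valid for every dataset, but their width can be of constant order once $m\asymp\lambda n$. Part (b) shows that under random replacement the labels survive any $m=o(n)$ modifications.

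The classifier with threshold zero agrees with $\hat y_S$ unless $|x^\top\beta(S)|\le\varepsilon$. Hence all our upper bounds on $\Sens_m$ hold for it after adding $2\PP(|x^\top\beta(S)|\le\varepsilon)$. Uniform stability requires the scores to avoid a window of width $1/(\lambda n)$. Here the window can be as narrow as any power of $1/n$, and for fixed $\lambda$ and $m$ the bound in (a) tends to zero even with $\varepsilon=\exp(-n^{0.49})$.

\subsection{Sensitivity under weak regularization}
Problem \eqref{eq:prob} is often written with the penalty $\|\beta\|^2/2$ and a fixed cost parameter in front of the summed loss. This amounts to keeping $\Lambda$ fixed, and then the worst-case change of a score does not tend to zero. Nevertheless, the labels are stable.

\begin{theo}
\label{theo:weak}
\begin{enumerate}
\item[(a)] There is an absolute constant $C_0$ such that, if $\lambda\ge C_0/n$, then
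\[
\Sens_m(n,\lambda,\varepsilon)\le CL^2\sqrt m\;n^{-1/20}.
\]
\item[(b)] For every $\Lambda_0>0$, if $\lambda\ge\Lambda_0/n$, then
\[
\Sens_1(n,\lambda,\varepsilon)\le C_{\Lambda_0}\left(\frac1{\log n}+L^2n^{-1/20}\right).
\]
\end{enumerate}
\end{theo}

These bounds also cover additions and removals when the sample size is random. For fixed $\Lambda$, a zero input does not affect the solution, so we may mix $P$ equally with a zero input. It follows that adding one instance to a sample of size $\mathrm{Binomial}(n-1,1/2)$ changes a label with probability at most $4\Sens_1(n,\lambda,\varepsilon)$.

\subsection{Accuracy of leave-one-out cross-validation}
The argument of Rogers and Wagner \cite{RW} converts sensitivity into accuracy of LOOCV.

\begin{coro}
\label{coro:loo}
For every $P$ and $n\ge4$,
\[
\E\big(\LOO(S)-\err(S_{-1})\big)^2\le\frac1{2n}+6\Sens_1(n-1,\lambda,\varepsilon).
\]
In particular, let $\varepsilon=n^{-A}$ with $A>1$. The supremum over $P$ of the left-hand side tends to zero whenever $\lambda n$ is bounded away from zero. It is of exact order $n^{-1/2}$ for $n^{-1/2+\alpha}\le\lambda\le1$.
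\end{coro}

The target here is the error of a classifier trained on $n-1$ of the instances. The next section treats the classifier trained on all $n$.

\section{Removing the random threshold via an intercept}
\label{sec:intercept}
We say that $P$ \emph{has intercept $b>0$} if $e^\top X=b$ almost surely for some unit vector $e$. This is what appending a constant feature, or adding a constant to the kernel, achieves. Any data can be put in this form with $b^2=1/2$. In this section $\tau=0$, so the classifier is ordinary regularized logistic regression.

\begin{theo}
\label{theo:margin}
Let $P$ have intercept $b$, let $\lambda\le1$, and let $X$ be a fresh input from $P$. For every $t\ge1/(\lambda n)$,
\[
\PP\big(|X^\top\beta(S)|\le t\big)\le Cb^{-2}\,t\sqrt n\,\log^3n .
\]
\end{theo}

The smallest window allowed here has the same order as the intervals of \cite{OST}. We thus obtain distribution-free guarantees for the methods of that paper.

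\begin{coro}
\label{coro:exact}
Under the assumptions of Theorem~\ref{theo:margin}, let $n\ge4$ and $\rho:=\log^3n/(b^2\lambda\sqrt n)$.
\begin{enumerate}
\item[(a)] Let $1\le m\le n/2$. With probability at least $1-Cm\rho$, no modification consisting of at most $m$ additions and removals changes the label of $X$, and the bounds in \cite[Theorem~1]{OST} certify this for each such modification.
\item[(b)] Algorithm~1 of \cite{OST} computes $\LOO(S)$ exactly with at most $Cn\rho$ re-optimizations in expectation.
\item[(c)] $\E(\LOO(S)-\err(S))^2\le C\rho$. For fixed $\lambda$ this is optimal in the worst case, up to the logarithmic factor.
\end{enumerate}
\end{coro}

\section{Conclusions and future works}
\label{sec:conc}
The labels of regularized logistic regression are stable, and LOOCV estimates their error, without conditions on the dimension or the distribution. We obtained the optimal order for $\lambda\ge n^{-1/2+\alpha}$ and consistency down to $\lambda\asymp1/n$.

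Several questions remain. We do not claim that the rates in Theorem~\ref{theo:weak} are optimal. We removed the random threshold only with an intercept and for $\lambda\gg n^{-1/2}\log^3n$. Finally, the proofs use the analyticity of the logistic loss and do not cover hinge-type losses.

\appendix
\section{Proofs}
\label{app:proof}
Put $a_i:=y_ix_i$, $r(s):=-\ell'(s)=1/(1+e^s)$ and $h(s):=\ell''(s)=1/(2+2\cosh s)$. We multiply the objective by $n$, so that the losses are summed and the penalty is $\Lambda\|\beta\|^2/2$. For given data we work in the finite-dimensional span of the inputs and $x$. On its complexification, $a^\top w$ is bilinear and norms are Hermitian.

On the strip $|\operatorname{Im}s|\le\pi/2$, both $e^s$ and $\cosh s$ have nonnegative real part. Hence, on this strip,
\begin{align}
\label{eq:strip}
|r|\le1,\qquad \operatorname{Re}h>0,\qquad |h'(s)|=|h(s)\tanh(s/2)|\le|h(s)| .
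\end{align}
The last inequality is the self-concordance property of \cite{Bach}. It gives $|h(s+t)|\le e^{|t|}h(s)$ for real $s$ and for $t$ in the strip, and we use it to bound all Taylor remainders. For real arguments we also have $r(s+t)\le e^{|t|}r(s)$, $h=r(1-r)$ and $r^2/h=e^{-s}$.

\subsection{Thresholds and fixed points}

\begin{prop}[\cite{OpenAI}]
\label{prop:GL}
Let $p$ be a real polynomial of degree at most $D\ge1$ on $\{-1,+1\}^k$. Then $\sgn p$ changes along at most an $8D/\sqrt k$ fraction of the edges.
\end{prop}

The result is recent, so we include a short proof for the reader's convenience. Neither the result nor the method is ours.

\begin{proof}
We may assume that $D\le\sqrt k$ and, after adding a small positive constant, that $p$ has no zeros. Let $E_j$ be the space of functions $\sqrt{|p|}\,q$ with $\deg q\le j$. Let $\Pi_j$ be the orthogonal projection onto $E_j\ominus E_{j-1}$, which has rank $\binom kj$, and put $M:=\sum_j(j-k/2)\Pi_j$. Call $2^{-k}M_{\sigma\sigma'}^2$ the mass of the pair $(\sigma,\sigma')$. The total mass is $k/4$.

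Multiplication by $\sigma_i$ is an orthogonal operator that is block tridiagonal, say $B=B_++B_0+B_-$, and $[M,B]=B_+-B_-$. The Frobenius norm of this commutator is at most that of $B$. Its operator norm is at most one, as one sees by conjugating $B$ with $e^{\pm\mathrm i\pi M/2}$ and subtracting. Therefore $|M_{\sigma\sigma'}|\le1/2$ off the diagonal and, summing over $i$, the mass weighted by Hamming distance is at most $k/4$. So the mass at distance at least two is at most the diagonal mass.

Let $Q$ be multiplication by $\sgn(p)\prod_i\sigma_i$. Then $\Pi_jQ\Pi_{j'}=0$ if $j+j'+D<k$. Let $(U,U')$ equal $(j-k/2,j'-k/2)$ with probability $2^{-k}\|\Pi_jQ\Pi_{j'}\|_F^2$. Both marginals are centered binomial, and $U+D\ge-U'$. With $g(t):=t|t|$ we have $(t-t')^2\le2(g(t)-g(t'))$ for $t\ge t'$. Thus
\[
2^{-k}\|MQ+QM\|_F^2=\E(U+U')^2\le\E(U+D+U')^2\le2\E[g(U+D)-g(U)]\le4D\sqrt k .
\]
The pairs with $Q(\sigma)=Q(\sigma')$ therefore have mass at most $D\sqrt k$. They include the diagonal and the edges along which $\sgn p$ changes. The other edges have mass at least $k/4-2D\sqrt k$. Since $|M_{\sigma\sigma'}|\le1/2$, they form at least a $1-8D/\sqrt k$ fraction of all edges.
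\end{proof}

\begin{lemm}
\label{lemm:flip}
Let $f:\{-1,+1\}^k\to\mathbb R$ be within $\eta$ of a real polynomial $p$ of degree at most $D\ge1$, except on a $\zeta$ fraction of the cube. Let $\sigma$ be uniform, and obtain $\sigma'$ by flipping $m\le k$ random coordinates. Then
\[
\PP\big(\sgn(f(\sigma)-\tau)\ne\sgn(f(\sigma')-\tau)\big)\le12D\sqrt{m/k}+\eta/\varepsilon+2\zeta .
\]
\end{lemm}

\begin{proof}
Replacing $f$ by $p$ costs at most $\zeta+\eta/(2\varepsilon)$ at each of the two points. For $p-\tau$ we use the blocking argument of Peres \cite{Peres}. Choose a uniform base point and $\lfloor k/m\rfloor\ge k/(2m)$ disjoint random blocks of size $m$. Multiply each block by a new sign variable, and apply Proposition~\ref{prop:GL} in these variables.
\end{proof}

\begin{lemm}
\label{lemm:fixed}
Let $\mathcal B$ be an open ball centered at zero in a finite-dimensional complex Hilbert space. Let $\Phi_\sigma$ be a polynomial of degree at most $D_1$ in $\sigma$ whose coefficients are holomorphic maps from $\mathcal B$ to that space. Let $\varphi$ be holomorphic on $\mathcal B$ with $|\varphi|\le1$, and let $0<\theta<1$. For every $D_2$ there is a polynomial $p$ of degree at most $D_1D_2$ with the following property. Whenever $\Phi_\sigma(\mathcal B)\subset\theta\overline{\mathcal B}$, the map $\Phi_\sigma$ has a unique fixed point $w_\sigma$, and
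\[
|\varphi(w_\sigma)-p(\sigma)|\le\theta^{D_2}/(1-\theta).
\]
If $\Phi_\sigma$ and $\varphi$ commute with complex conjugation, then $w_\sigma$ and $p$ are real.
\end{lemm}

\begin{proof}
The equation $w=z\Phi_\sigma(w)$ has a unique formal solution $w(z)=\sum_{l\ge1}z^lw_l(\sigma)$. Here $w_l$ is a sum of Taylor coefficients of $\Phi_\sigma$ at zero, applied to tuples $w_{l_1},\dots,w_{l_j}$ with $l_1+\dots+l_j=l-1$. By induction $w_l$ has degree at most $D_1l$ in $\sigma$, and so does the coefficient $p_l(\sigma)$ of $z^l$ in $\varphi(w(z))$. Put $p:=\sum_{l\le D_2}p_l$.

Suppose that $\Phi_\sigma(\mathcal B)\subset\theta\overline{\mathcal B}$ and $|z|<1/\theta$. The Earle--Hamilton theorem \cite{EH} states that a holomorphic map sending a bounded domain strictly inside itself has a unique fixed point, to which its iterates converge. It applies to $z\Phi_\sigma$. The iterates of zero are bounded and holomorphic in $z$, so by Vitali's theorem the fixed point is holomorphic in $z$. Its Taylor series is the formal solution. Cauchy's estimate gives $|p_l(\sigma)|\le\theta^l$, and we set $z=1$. The last claim follows from uniqueness.
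\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}
Let $m\le k\le n$. Draw $n-k$ instances and $k$ pairs $(a_i^+,a_i^-)$ independently, and condition on them. A sign vector $\sigma$ selects one member of each pair. Unconditionally, the samples selected by $\sigma$ and $\sigma'$ in Lemma~\ref{lemm:flip} are distributed as $(S,S^{(m)})$, up to order.

Let $F_0$ be the objective that gives weight $1/2$ to every paired instance and weight one to the others. Let $\beta_0$ be its minimizer, and put $\Psi(\delta):=\nabla F_0(\beta_0+\delta)$. The solution for $\sigma$ is $\beta_0+\delta$, where $\delta$ is the unique real solution of
\[
\Psi(\delta)=g_\sigma(\delta):=\frac12\sum_{i\in[k]}\sigma_i\Big[r\big((a_i^+)^\top(\beta_0+\delta)\big)a_i^+-r\big((a_i^-)^\top(\beta_0+\delta)\big)a_i^-\Big].
\]
Both sides are holomorphic near the closed complex unit ball. Since $\operatorname{Re}h>0$, integrating the Hessian along a segment in this ball gives
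\[
\operatorname{Re}\langle\Psi(\delta)-\Psi(\delta'),\delta-\delta'\rangle\ge\Lambda\|\delta-\delta'\|^2 .
\]
So $\Psi$ is injective, and it maps the open unit ball $\mathcal B$ biholomorphically onto an open set. This set contains $\Psi(0)=0$, and $\|\Psi\|\ge\Lambda$ on the unit sphere, so it contains $\Lambda\mathcal B$. For $w\in\mathcal B$ define
\[
\Phi_\sigma(w):=\Lambda^{-1}g_\sigma\big(\Psi^{-1}(\Lambda w)\big),\qquad\varphi(w):=x^\top\Psi^{-1}(\Lambda w).
\]
The map $\Phi_\sigma$ is linear in $\sigma$. At a real fixed point $w_\sigma$, the score of $x$ is $x^\top\beta_0+\varphi(w_\sigma)$.

We next bound $Z(\sigma):=\sup_{\|\delta\|\le1}\|g_\sigma(\delta)\|$. By \eqref{eq:strip}, $r((a_i^\pm)^\top\beta_0+t)=\sum_lc_{il}^\pm t^l$ with $|c_{il}^\pm|\le(2/\pi)^l$. Hence, with the Euclidean norm on tensors,
\[
Z(\sigma)\le\sum_{l\ge0}\Big\|\frac12\sum_{i\in[k]}\sigma_i\big[c_{il}^+(a_i^+)^{\otimes(l+1)}-c_{il}^-(a_i^-)^{\otimes(l+1)}\big]\Big\| .
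\]
Orthogonality of the signs gives $\E Z\le\sqrt k\sum_l(2/\pi)^l\le3\sqrt k$. Flipping one sign changes $Z$ by at most two. By McDiarmid's inequality, $Z\le5\sqrt{k\log n}$ outside a $1/n$ fraction of the cube.

Suppose that $\theta:=5\sqrt{k\log n}/\Lambda\le1/2$. By Lemma~\ref{lemm:fixed}, outside that fraction the score is within $\varepsilon/n$ of a polynomial of degree $O(1+L/\log(1/\theta))$. Lemma~\ref{lemm:flip} gives
\[
\Sens_m(n,\lambda,\varepsilon)\le C\Big(1+\frac L{\log(1/\theta)}\Big)\sqrt{\frac mk}.
\]
For (a), take $k=\min\{n,\lfloor\Lambda^2/(100\log n)\rfloor\}$. If this is less than $m$, the claim is trivial. For (b), take $k=n$, so that $\theta\le n^{-\alpha/2}$ for large $n$.

For (c), let $X=1\in\mathbb R$ and let $Y$ be a fair sign. The optimality condition reads $\Lambda\beta+\frac n2\tanh\frac\beta2=\frac12\sum_iy_i$. So $\beta$ has the sign of $\sum_iy_i$, and $|\beta|\ge2/(5n)>\varepsilon$ unless this sum vanishes. The classifier is thus the majority vote, with ties decided by $\tau$. With probability at least $c\sqrt{m/n}$, the sum of the $n-m$ retained labels is within $\sqrt m$ of the voting threshold. Given this, the old and new groups of $m$ labels lead to different votes with probability at least $c$. \qed

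\subsection{Single deletions}
\label{app:single}
Let $\Lambda\ge\Lambda_0$. From now on, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\Lambda_0$. Consider any $N$ instances, with objective $F(\beta)=\sum_{j\in[N]}\ell(a_j^\top\beta)+\Lambda\|\beta\|^2/2$. The value of $\Lambda$ is kept fixed when instances are deleted. Let $\beta$ be the minimizer, and put
\[
s_j:=a_j^\top\beta,\quad r_j:=r(s_j),\quad h_j:=h(s_j),\quad H:=\Lambda I+\sum_jh_ja_ja_j^\top .
\]
Optimality and $F(\beta)\le F(0)$ give
\begin{align}
\label{eq:basic}
\Lambda\beta=\sum_jr_ja_j,\qquad\sum_j\ell(s_j)+\frac\Lambda2\|\beta\|^2\le N .
\end{align}
Write $\|w\|_H:=\|H^{1/2}w\|$. The matrix $U$ with columns $\sqrt{h_j}H^{-1/2}a_j$ has operator norm at most one. In particular $\|U^\top U\|_F^2\le N$, and
\begin{align}
\label{eq:U}
\Big\|H^{-1/2}\sum_jc_ja_j\Big\|^2\le\sum_j|c_j|^2/h_j .
\end{align}

Let $\beta+\delta_i(t)$ be the minimizer when instance $i$ has weight $1-t$, for $t\in[0,1]$, and let $H_i(t)$ be the Hessian of that objective there. Write $\delta_i:=\delta_i(1)$ and $\delta_{ij}:=a_j^\top\delta_i$, and similarly for $\delta_i(t)$ and its derivative $\dot\delta_i(t)$. Differentiating the optimality condition gives
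\begin{align}
\label{eq:path}
H_i(t)\dot\delta_i(t)=-r(s_i+\delta_{ii}(t))\,a_i .
\end{align}
Hence $\|\dot\delta_i(t)\|$ and $\|\delta_i(t)\|$ are at most $1/\Lambda$. It follows that $\|\dot\delta_i(t)\|\lesssim r_i$ and $H\preceq(e^{1/\Lambda}+1/\Lambda)H_i(t)$, and so $\|\dot\delta_i(t)\|_H\lesssim1$ and $\|\delta_i\|_H\lesssim1$. Expanding the identity $\nabla F(\beta+\delta_i)=\ell'(s_i+\delta_{ii})a_i$ gives
\begin{align}
\label{eq:newton}
H\delta_i=-r_ia_i+\sum_j\psi_{ij}a_j,\qquad|\psi_{ij}|\lesssim h_j\big(\delta_{ij}^2+\one\{i=j\}/\Lambda\big).
\end{align}

For $G\subset[N]$, we measure how strongly the deletions, and their linearizations, are aligned by
\[
W_G^2:=\sum_{i,i'\in G}(\delta_i^\top H\delta_{i'})^2,\qquad V_G^2:=\sum_{i,i'\in G}(r_ir_{i'}a_i^\top H^{-1}a_{i'})^2 .
\]
The matrix $K:=\sum_{i\in G}H^{1/2}\delta_i\delta_i^\top H^{1/2}$ has $\|K\|_F=W_G$, and $\sum_{i\in G}\delta_{ij}^2\le\Lambda^{-1/2}\|KH^{-1/2}a_j\|$. Using also $\|KU\|_F\le\|K\|_F$, we get
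\begin{align}
\label{eq:W}
\sum_{i\in G}\delta_{ij}^2\le\frac{W_G}\Lambda,\qquad\sum_jh_j\Big(\sum_{i\in G}\delta_{ij}^2\Big)^2\le\frac{W_G^2}\Lambda .
\end{align}

\begin{lemm}
\label{lemm:gronwall}
For every $G\subset[N]$, $W_G\lesssim V_G$.
\end{lemm}

\begin{proof}
Let $\Delta(t)$ have columns $H^{1/2}\delta_i(t)$, $i\in G$. We use the Schatten norm $\|\Delta\|_4=\|\Delta^\top\Delta\|_F^{1/2}$, so that $W_G=\|\Delta(1)\|_4^2$. Adding $(H-H_i(t))\dot\delta_i$ to both sides of \eqref{eq:path} gives
\[
H^{1/2}\dot\delta_i=c_iH^{-1/2}a_i+\sum_jE_{ji}\sqrt{h_j}H^{-1/2}a_j,
\qquad|c_i|\lesssim r_i,\quad|E_{ji}|\lesssim\sqrt{h_j}\,|\delta_{ij}(t)\dot\delta_{ij}(t)| .
\]
Thus $\|\dot\Delta\|_4\lesssim V_G^{1/2}+\|E\|_4$. By the Cauchy--Schwarz inequality,
\[
\|E\|_4^4\lesssim\sum_{i,i'\in G}\Big(\sum_jh_j\delta_{ij}(t)^2\delta_{i'j}(t)^2\Big)\Big(\sum_jh_j\dot\delta_{ij}(t)^2\dot\delta_{i'j}(t)^2\Big)\lesssim\|\Delta(t)\|_4^4 .
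\]
In the last step, the second factor is at most $\Lambda^{-2}\|\dot\delta_i\|_H^2\lesssim1$, and we used \eqref{eq:W} for the vectors $\delta_i(t)$. Since $\Delta(0)=0$, Gr\"onwall's inequality completes the proof.
\end{proof}

For a random sample, the deletions are far from aligned.

\begin{lemm}
\label{lemm:random}
There is an absolute constant $C_0$ such that, if $\Lambda\ge C_0$ and the $N$ instances are independent draws from $P$, then $\E W_{[N]}^2\le CN^{3/2}$.
\end{lemm}

\begin{proof}
Take $\Lambda_0=1$, so that all constants are absolute. Put $M:=\sum_jr_ja_ja_j^\top$ and $J:=\|H^{-1/2}M\|_F$. Since $r_j\le1$, we have $V_{[N]}\le\|H^{-1/2}MH^{-1/2}\|_F\le J/\sqrt\Lambda$. By Lemma~\ref{lemm:gronwall} it suffices to show $\E J^2\lesssim N^{3/2}$.

Let $\mu:=\E a_1$, $b_i:=a_i-\mu$ and $\Theta:=-\sum_ib_i^\top M\delta_i$. By \eqref{eq:basic} and \eqref{eq:newton},
\[
\Theta=\Big\langle H^{-1/2}M,\ H^{-1/2}\Big(M-\Lambda\beta\mu^\top-\sum_ja_j\Big(\sum_i\psi_{ij}b_i\Big)^\top\Big)\Big\rangle_F .
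\]
We have $\|H^{-1/2}\Lambda\beta\mu^\top\|_F^2\le\Lambda\|\beta\|^2\le2N$. By \eqref{eq:U}, applied to each column, and by \eqref{eq:W}, the term containing $\psi$ has squared Frobenius norm $\lesssim W_{[N]}^2/\Lambda+N\lesssim J^2/\Lambda^2+N$. For $C_0$ large enough, therefore,
\[
\Theta\ge J^2-CJ\big(J/\Lambda+\sqrt N\big)\ge J^2/2-C'N .
\]

We now bound $\E\Theta$ from above. We have $-r_j\delta_{ij}=\ell(s_j+\delta_{ij})-\ell(s_j)+O(h_j\delta_{ij}^2)$ and $\sum_jh_j\delta_{ij}^2\lesssim1$. The terms with $i=j$ contribute $O(N)$ to $\Theta$. Hence
\[
\Theta=\sum_{i\ne j}(b_i^\top a_j)\,\ell(s_j+\delta_{ij})-\sum_{i\ne j}(b_i^\top a_j)\,\ell(s_j)+O(N).
\]
Each term of the first sum has mean zero, because $b_i$ is centered and independent of $(a_j,\beta+\delta_i)$. By \eqref{eq:basic}, the second sum has absolute value at most $N(\|\sum_ib_i\|+2)$. Its mean is thus $O(N^{3/2})$.
\end{proof}

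\subsection{Proof of Theorem~\ref{theo:weak}}
The following proposition takes the place of the expansion used for Theorem~\ref{theo:main}.

\begin{prop}
\label{prop:cluster}
In the setting of \S\ref{app:single}, let $N$ be large in terms of $\Lambda_0$, and let $\eta\in(0,1]$. Suppose that $|G|\ge N/2$ and $W_G\le N^{31/40}$. Let $T$ be a uniformly random subset of $G$ of a given size at most $2N^{1/10}$. For $\sigma\in\{0,1\}^T$, let $\beta_\sigma$ be the minimizer after deleting the instances with $\sigma_i=1$. With probability $1-O(N^{-1/20})$, there is a real polynomial $p$ of degree $O(\log^2(N/\eta))$ such that $|x^\top\beta_\sigma-p(\sigma)|\le\eta$ for all $\sigma$.
\end{prop}

\begin{proof}
\emph{Step 1: the deletions in $T$ interact weakly.} Put $u:=200/\Lambda_0$ and
\[
I_{ii'}:=\sum_jh_j\delta_{ij}^2\delta_{i'j}^2+h_{i'}\delta_{ii'}^2+(U^\top U)_{ii'}^2 .
\]
Let $c_*>0$ be a small constant depending on $\Lambda_0$, chosen below. We claim that, with probability $1-O(N^{-1/20})$,
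\begin{align}
\label{eq:good}
\max_j\sum_{i\in T}|\delta_{ij}|\le u,\qquad|T|^2\sum_{i\ne i'\in T}I_{ii'}\le c_*^2 .
\end{align}
For each $j$, the first sum has terms in $[0,1/\Lambda_0]$, and by \eqref{eq:W} its mean is $\nu\lesssim|T|\sqrt{W_G/N}\lesssim N^{-1/80}$. The Chernoff bound, which is valid for sampling without replacement \cite{Hoeffding}, shows that it exceeds $u$ with probability at most $(e\nu/u)^{200}\lesssim N^{-2}$. We take a union bound over $j$. Next, $\sum_{i,i'\in G}I_{ii'}\lesssim W_G^2+N$ by \eqref{eq:W}. So the second expression in \eqref{eq:good} has mean $\lesssim|T|^4N^{-2}N^{31/20}\lesssim N^{-1/20}$, and Markov's inequality proves the claim. Assume \eqref{eq:good} from now on.

\emph{Step 2: adding the single deletions gives an approximate solution.} Let $F_\sigma$ be the objective after the deletions. Put $d_\sigma:=\sum_i\sigma_i\delta_i$ and $g_j(t):=\ell'(s_j+t)-\ell'(s_j)$. The optimality conditions for $\beta$ and for each $\beta+\delta_i$ give the identity
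\[
\nabla F_\sigma(\beta+d_\sigma)=\sum_j\Big[g_j(a_j^\top d_\sigma)-\sum_i\sigma_ig_j(\delta_{ij})\Big]a_j-\sum_i\sigma_i\big[g_i(a_i^\top d_\sigma)-g_i(\delta_{ii})\big]a_i .
\]
For $|t|+|t'|\le u$ we have $|g_j(t+t')-g_j(t)-g_j(t')|\lesssim h_j|tt'|$. So the first bracket is $O(h_j\sum_{i\ne i'}|\delta_{ij}\delta_{i'j}|)$. The second is $O(h_i\sum_{i'\ne i}|\delta_{i'i}|)$. By \eqref{eq:U}, the triangle inequality and \eqref{eq:good},
\begin{align}
\label{eq:residual}
\|H^{-1/2}\nabla F_\sigma(\beta+d_\sigma)\|\lesssim\sum_{i\ne i'\in T}\sqrt{I_{ii'}}\le c_* .
\end{align}

\emph{Step 3: the Hessians are comparable.} The $T\times T$ block of $U^\top U$ has diagonal entries at most $h_i/(\Lambda+h_i)\le1/(1+4\Lambda_0)$. Its off-diagonal part has Frobenius norm at most $c_*$. Hence $\sum_{i\in T}h_ia_ia_i^\top\preceq(1/(1+4\Lambda_0)+c_*)H$. We require $c_*\le2\Lambda_0/(1+4\Lambda_0)$. Since $|a_j^\top d_\sigma|\le u$ for all $j$, there is $c_1\in(0,1)$, depending only on $\Lambda_0$, such that
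\begin{align}
\label{eq:hessian}
c_1H\preceq e^{-u}\nabla^2F_\sigma(\beta+d_\sigma)\preceq H .
\end{align}

\emph{Step 4: the correction has low degree.} On the complex ball $\mathcal B=\{\|w\|_H<\varrho\}$, with $\varrho\le\sqrt{\Lambda_0}/2$, define
\[
\Phi_\sigma(w):=w-e^{-u}H^{-1}\nabla F_\sigma(\beta+d_\sigma+w).
\]
On this ball $|a_j^\top w|\le1/2$. By \eqref{eq:U}, the remainder of the linear expansion of $\Phi_\sigma$ at zero has $H$-norm $\lesssim(\sum_jh_j|a_j^\top w|^4)^{1/2}\lesssim\varrho^2$. Together with \eqref{eq:residual} and \eqref{eq:hessian}, this gives
\[
\|\Phi_\sigma(w)\|_H\le(1-c_1)\varrho+O(\varrho^2)+O(c_*)\le(1-c_1/2)\varrho,
\]
when first $\varrho$ and then $c_*$ are chosen small enough in terms of $\Lambda_0$.

Each function $t\mapsto\ell'(s_j+t)$ is bounded by one on the ellipse with foci $\pm2(u+1)$ and minor semi-axis $3/2$. Its Chebyshev series therefore converges geometrically, uniformly in $j$, on the confocal ellipse with minor semi-axis one. The latter contains the rectangle $|\operatorname{Re}t|\le u+1$, $|\operatorname{Im}t|\le1/2$. So there are real polynomials $q_j$ of degree $O(\log(N/\eta))$ with $|q_j(t)-\ell'(s_j+t)|\le\eta/N^2$ on this rectangle.

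Define $\tilde\Phi_\sigma$ by using $q_j$ in place of $\ell'(s_j+\cdot)$ in $\nabla F_\sigma$. It is a polynomial of degree $O(\log(N/\eta))$ in $\sigma$, and for large $N$ it maps $\mathcal B$ into $(1-c_1/4)\mathcal B$. Apply Lemma~\ref{lemm:fixed} with $\varphi(w)=x^\top w$. The fixed point $w_\sigma$ is real, and $x^\top w_\sigma$ is within $\eta/2$ of a polynomial of degree $O(\log^2(N/\eta))$. At the fixed point, $\|\nabla F_\sigma(\beta+d_\sigma+w_\sigma)\|\le\eta/N$. Strong convexity gives $\|\beta_\sigma-(\beta+d_\sigma+w_\sigma)\|\le\eta/(N\Lambda_0)\le\eta/2$. As $d_\sigma$ is linear in $\sigma$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:weak}]
We may assume that $n$ is large. Let $k:=\lfloor n^{1/10}\rfloor$ and $\eta:=\varepsilon/n$, and draw $N:=n+k$ instances. Choose $k$ disjoint pairs of indices at random, and delete a random member of each pair. The remaining instances are distributed as $S$. Switching the choice in $m$ random pairs gives $S^{(m)}$. The deletion indicators are affine functions of $k$ independent signs, so polynomials in the former are polynomials of no larger degree in the latter.

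(a) We may assume $m\le k$. By Lemma~\ref{lemm:random} and Markov's inequality, $W_{[N]}\le N^{31/40}$ with probability $1-O(N^{-1/20})$. Apply Proposition~\ref{prop:cluster} with $G=[N]$ and $T$ the union of the pairs, and then Lemma~\ref{lemm:flip}.

(b) Let $u_0:=\frac14\log N$ and $G_0:=\{j:s_j\ge-u_0\}$. Since $\ell(s)\ge\max\{0,-s\}$, \eqref{eq:basic} shows that at most $N/u_0$ indices lie outside $G_0$. Call a pair \emph{free} if both members lie in $G_0$. The switched pair fails to be free with probability $O(1/\log n)$.

Condition on the $N$ instances, on which pairs are free, and on the members and choices of the other pairs. The free pairs are then uniformly distributed among the unused indices of $G_0$. Carry out the deletions in the other pairs, and let $\beta'$ and $s_j'$ be the resulting minimizer and margins. Since $\|\nabla F(\beta')\|\le k$, we have $\|\beta'-\beta\|\le k/\Lambda$ and
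\[
\sum_{j\in[N]}\big(\ell'(s_j')-\ell'(s_j)\big)(s_j'-s_j)\le(\beta'-\beta)^\top\nabla F(\beta')\le k^2/\Lambda .
\]
All terms on the left are nonnegative. Each $j\in G_0$ with $s_j'<-u_0-1$ contributes at least $\ell'(-u_0)-\ell'(-u_0-1)\ge cN^{-1/4}$. So there are only $O(k^2N^{1/4})$ such indices.

Let $G$ consist of the unused $j\in G_0$ with $s_j'\ge-u_0-1$. Then $|G|\ge N/2$. With probability $1-O(k^3N^{-3/4})$ all free pairs lie in $G$, and given this they are uniform in $G$. Now apply \S\ref{app:single} to the reduced dataset, whose size is between $n$ and $N$. On $G$ we have $r(s_j')^2\le eN^{1/4}h(s_j')$. Hence $V_G\lesssim N^{1/4}\|U^\top U\|_F\le N^{3/4}$, and Lemma~\ref{lemm:gronwall} gives $W_G\le n^{31/40}$ for large $n$.

Proposition~\ref{prop:cluster} now applies to the free pairs. If there are $k'\ge1$ of them, Lemma~\ref{lemm:flip} shows that the switched pair is free and changes the label with probability
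\[
\lesssim\frac{k'}k\cdot\frac{L^2}{\sqrt{k'}}+n^{-1/20}\lesssim L^2n^{-1/20}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{coro:loo}}
Write $\gamma:=\Sens_1(n-1,\lambda,\varepsilon)$ and $\xi_i:=\one\{\hat y_{S_{-i}}(x_i)\ne y_i\}-\err(S_{-i})$. Then $\xi_i$ has mean zero given everything except instance $i$, and $\E\xi_i^2\le1/4$. Let $\xi_2'$ be $\xi_2$ computed with instance $1$ replaced by a fresh copy. Then $\E\xi_1\xi_2'=0$, so $\E\xi_1\xi_2\le\E|\xi_2-\xi_2'|\le2\gamma$. It follows that $\E(n^{-1}\sum_i\xi_i)^2\le1/(4n)+2\gamma$.

For $i\ne1$, the samples $S_{-i}$ and $S_{-1}$ differ by one replacement, so $\E(\err(S_{-i})-\err(S_{-1}))^2\le\gamma$. The inequality follows from $(v+v')^2\le2v^2+2v'^2$. Theorems~\ref{theo:main} and~\ref{theo:weak} then give the stated upper bounds.

For the lower bound we use the classical majority example, as in the proof of Theorem~\ref{theo:main}(c). The true error is $1/2$. Every leave-one-out prediction is wrong if $n$ is even and $\sum_iy_i=0$, or if $n$ is odd, $\sum_iy_i=-1$ and $\tau\le0$. These events have probability at least $c/\sqrt n$. \qed

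\subsection{Proof of Theorem~\ref{theo:margin}}
We may assume that $t\sqrt n\log^3n$ is at most a small constant $c$. Then $1/n\le t\le1/3$ and $\Lambda\ge\sqrt n\log^3n/c$. We use the notation of \S\ref{app:single}, with $\Lambda_0=1$, for $N:=n+1$ independent instances.

Fix $x$, and put $f:=x^\top\beta$, $f_i:=x^\top(\beta+\delta_i)$ and $\mathcal E:=\{|f|\le2t\}$. Each $f_i$ is distributed as $x^\top\beta(S)$, and $|f_i-f|\le1/\Lambda\le t$. So it suffices to bound $\PP(\mathcal E)$, averaged over $x=X$.

\emph{Step 1: on $\mathcal E$, replacements move the score little on average.} On $\mathcal E$, both $f_1$ and $f_2$ lie in $[-3t,3t]$. A uniform threshold in this interval separates them with probability $|f_1-f_2|/(6t)$. By Theorem~\ref{theo:main}(a),
\begin{align}
\label{eq:coarea}
\E\big[|f_1-f_2|\one_{\mathcal E}\big]\le6t\Sens_1(n,\lambda,3t)\lesssim t\log n/\sqrt n .
\end{align}

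\emph{Step 2: the total influence is therefore small.} Put $v:=H^{-1}x$, $\gamma_j:=r_ja_j^\top v$ and $\Gamma:=\sum_j|\gamma_j|$. By \eqref{eq:newton}, $h_j\le r_j$ and $\Lambda\le N$,
\begin{align}
\label{eq:linear}
\sum_i|f_i-f+\gamma_i|\lesssim(N/\Lambda^2)\,\Gamma .
\end{align}
The definition of $v$ reads
\begin{align}
\label{eq:x}
x=\Lambda v+\sum_j(1-r_j)\gamma_ja_j .
\end{align}
Taking the inner product with $\beta$ and using \eqref{eq:basic}, we obtain
\[
f=\sum_j\omega_j\gamma_j,\qquad\omega_j:=1+(1-r_j)s_j\ge1-1/e>1/2 .
\]
Thus the score is a combination of the influences $\gamma_j$ with positive weights. If it is small, the influences cannot have a large common value.

To quantify this, let $\tilde\omega_j:=\min\{\omega_j,1+3\log N\}$. If $\tilde\omega_j\ne\omega_j$, then $s_j>3\log N$ and $(\omega_j-\tilde\omega_j)|\gamma_j|\le s_je^{-s_j}/\Lambda\le t/N$. So $|\sum_j\tilde\omega_j\gamma_j|\le3t$ on $\mathcal E$. With $\bar\gamma$ the average of the $\gamma_j$, this gives $N|\bar\gamma|/2\le3t+(1+3\log N)\sum_j|\gamma_j-\bar\gamma|$. Using \eqref{eq:linear}, we find that on $\mathcal E$
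\[
\Gamma\lesssim t+\log N\sum_j|\gamma_j-\bar\gamma|\lesssim t+\frac{\log N}N\sum_{i,i'}|f_i-f_{i'}|+\frac{N\log N}{\Lambda^2}\,\Gamma .
\]
The last term can be absorbed on the left. By \eqref{eq:coarea} and symmetry,
\begin{align}
\label{eq:Gamma}
\E[\Gamma\one_{\mathcal E}]\lesssim z:=t\sqrt n\log^2n .
\end{align}

\emph{Step 3: a lower bound on the total influence.} Taking the inner product of \eqref{eq:x} with $r_ia_i$ gives $r_i|x_i^\top x|\le\Lambda|\gamma_i|+\Gamma$. Summing over $i$, we get $\Gamma\ge\frac1{2N}\sum_ir_i|x_i^\top x|$.

Let $\bar\beta$ minimize $\E F$. Then $\nabla F(\bar\beta)$ is a sum of $N$ independent centered vectors of norm at most two. By McDiarmid's inequality and strong convexity, $\|\beta-\bar\beta\|\le C\sqrt{N\log N}/\Lambda\le1$ with probability at least $1-1/N$. Define
\[
\mathcal N:=\{x':|x'^\top\bar\beta|\le2\},\qquad\kappa(x):=\E\big[|x^\top X|\,\one\{X\in\mathcal N\}\big].
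\]
When $\|\beta-\bar\beta\|\le1$, the event $\mathcal E$ forces $x\in\mathcal N$, and $r_i\ge r(3)$ for all $x_i\in\mathcal N$. By Chebyshev's inequality, $N^{-1}\sum_i|x_i^\top x|\one\{x_i\in\mathcal N\}\ge\kappa(x)/2$ except with probability $4/(N\kappa(x))$. Outside these exceptional events, $\Gamma\ge r(3)\kappa(x)/4$. Markov's inequality and \eqref{eq:Gamma} now give
\begin{align}
\label{eq:pointwise}
\PP(\mathcal E)\le1/N+\one\{x\in\mathcal N\}\min\{1,Cz/\kappa(x)\}.
\end{align}

\emph{Step 4: the intercept.} For $s>0$, let $\mathcal A:=\{x\in\mathcal N:\kappa(x)\le s\}$ and $\pi_s:=\PP(X\in\mathcal A)$. Since $e^\top X=b$,
\[
b^2\pi_s^2\le\big\|\E[X\one\{X\in\mathcal A\}]\big\|^2\le\E[\kappa(X)\one\{X\in\mathcal A\}]\le s\pi_s .
\]
So $\pi_s\le s/b^2$. Averaging \eqref{eq:pointwise} over $x=X$ gives at most
\[
\frac1N+\int_0^1\pi_{Cz/q}\,dq\le\frac2n+\int_{1/n}^1\frac{Cz}{b^2q}\,dq\lesssim b^{-2}z\log n ,
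\]
as required. \qed

\subsection{Proof of Corollary~\ref{coro:exact}}
Suppose that $n_A$ instances are added and $n_R$ are removed. Theorem~1 of \cite{OST} places the new score of $x$ in the interval with center $x^\top(\beta(S)-w/2)$ and width $\|x\|\|w\|$, where
\[
w=\frac{n_A-n_R}{n_{\rm new}}\beta(S)+\frac{n_A+n_R}{\lambda n_{\rm new}}\Delta s
\]
and $\Delta s$ is a signed average of loss gradients. This interval also contains the old score. Since $\|\Delta s\|\le1$ and $\|\beta(S)\|\le1/\lambda$, its width is at most $2(n_A+n_R)/(\lambda n_{\rm new})$.

(a) If $|X^\top\beta(S)|>4m/(\lambda n)$, none of these intervals contains zero. Apply Theorem~\ref{theo:margin}.

(b) The algorithm re-optimizes for instance $i$ only if its interval contains zero. This implies $|x_i^\top\beta(S_{-i})|\le2/(\lambda(n-1))$. Since $x_i$ is independent of $S_{-i}$, Theorem~\ref{theo:margin} bounds the probability by $C\rho$.

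(c) The proof of Corollary~\ref{coro:loo} uses only the probability that a replacement changes the label of a fresh input from $P$, and it is valid for $\tau=0$. By (a), this probability and $\E|\err(S)-\err(S_{-1})|$ are both $O(\rho)$. The majority example has intercept one and gives the lower bound. \qed

\end{document}
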